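# CONTAMINATION BIAS WITHOUT LOCAL LINEARITY: A $\sqrt{\log p}$ LAW FOR LINEAR CONTRASTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how robust an estimator of $p$ parameters can be if each of its linear contrasts is to be accurate. Consider any family that is differentiable in quadratic mean with nonsingular information, and contamination of size $r/\sqrt n$ with $r\le p^{1/20}$. We show that every estimator has a standardized contrast whose asymptotic root mean squared error is at least $cr\sqrt{\log p}$, with $c$ absolute. This order of growth is attained if the family has a sub-Gaussian influence function. An estimator that is asymptotically unbiased at the model, and has normal limits under all square integrable contaminations, must obey the larger bound, at least $r\sqrt p$, that He and Simpson obtained for locally linear functionals. For a normal mean with known covariance and $m$ arbitrary outliers, we determine the minimax length of confidence intervals centered at the contrasts of one estimator, for high confidence levels and for $p$ and $m$ up to a small fraction of $n$. The length is of order $n^{-1/2}$ if and only if $m=O(\min\{\sqrt{n/\log 2p},\,n/p\})$. Under independent contamination we find the leading constant in a range of dimensions, as the confidence level tends to one.

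*Key words and phrases.* Bias minimax, contamination model, linear contrast, local asymptotic minimax, nonnormal limit, sensitivity.

## 1. Introduction.

He and Simpson (1993) gave two lower bounds for the bias that a fraction $\varepsilon$ of gross errors can induce in an estimate of a $p$-dimensional parameter. Let $u$ be the score function, in coordinates that make the Fisher information the identity, and put

$$
\gamma_v:=\Big\{\inf_{\|a\|=1}E|a'u|\Big\}^{-1},\qquad \gamma_\ell:=\frac{p}{E\|u\|}\ge p^{1/2}. \tag{1.1}
$$

To first order in $\varepsilon$, the bound $\varepsilon\gamma_v$ applies to all functionals, and the minimum variation distance functional of Donoho and Liu (1988) comes within a dimension-free factor of it. The bound $\varepsilon\gamma_\ell$ applies to Fisher-consistent functionals that are locally linear. He and Simpson concluded that small bias conflicts with regular estimation in high dimensions. They expected estimates that beat $\gamma_\ell$, such as that of Maronna and Yohai (1991), to have nonnormal limits and to make inference difficult.

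This leaves open whether the conflict belongs to a class of functionals or to inference itself. Suppose one vector $T$ is reported, and a user interested in $a'\theta$ forms the interval $a'T\pm s$. The unit vector $a$ does not depend on the sample, but it is unknown when $T$ is computed. Coverage is required for each $a$ separately. How large must $s$ be if $T$ may be any function of the data?

Huber (1973) made such contrasts the criterion for robust regression in growing dimension, and Bickel and Ritov (2003) studied the related plug-in property of nonparametric estimates. The infinitesimal theory of Hampel (1974) and Rieder (1994) answers the question mainly for asymptotically linear estimators. For a normal mean, Chen, Gao and Ren (2018) obtained the Euclidean minimax rate $(p/n)^{1/2}+\varepsilon$. That rate does not reveal what happens to a contrast, whose standard error is only $n^{-1/2}$.

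The closest recent work is that of Iverson, Kamath, Mouzakis and Smith (2026). They studied how far an accurate estimate of a normal mean can move when a fraction $\varepsilon$ of the sample is replaced, and found the order $\varepsilon+(\varepsilon p/n)^{1/2}$ up to logarithmic factors. Up to such factors this anticipates the upper bound in our Theorem 3.1. Their lower bound concerns displacements whose direction may depend on the sample, so it does not bound the error of a fixed contrast.

We show that the conflict is real for all estimators, but that its size is $(\log p)^{1/2}$ in place of $p^{1/2}$. The lower bound holds in every family that is differentiable in quadratic mean with nonsingular information, for $\varepsilon=r/\sqrt n$ and $r\le p^{1/20}$. It is attained in order when the family has a sub-Gaussian influence function. We also prove a precise form of the expectation of He and Simpson. For estimators that are asymptotically unbiased at the model, normal limits throughout the neighborhood force the bound $\gamma_\ell$.

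For a normal mean with known covariance, we let $p$ and the number $m$ of outliers grow up to a small fraction of $n$. By (1.1), the bias of a locally linear estimate reaches $n^{-1/2}$ at about $(n/p)^{1/2}$ outliers. With arbitrarily placed outliers, the threshold over all estimators turns out to be $\min\{(n/\log 2p)^{1/2},n/p\}$.

Several techniques are borrowed. Hiding a perturbation in a random direction while matching its low moments comes from Diakonikolas, Kane and Stewart (2017); see also Canonne et al. (2023) for robust testing. Our comparison of expectations is of the kind studied by Derumigny and Schmidt-Hieber (2023). Gupta, Hopkins and Price (2024) combined estimates of low-dimensional projections through an enclosing ball. Theorem 2.3 is related to the results of Ghosh (1969) on transformations that preserve normality, and it uses analyticity in the local parameter, as did Hirano and Porter (2012).

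Section 2 treats general parametric families and Section 3 the normal mean in finite samples. Section 4 gives examples, Section 5 contains some remarks, and the proofs are collected in Section 6. The letters $c$ and $C$ denote positive constants, which are absolute unless otherwise indicated.

## 2. Bounds for general parametric families.

Let $\{F_\theta\}$ be a family on a sample space with a countably generated $\sigma$-field. Assume that it is differentiable in quadratic mean at an interior point $\theta_0$ of $\Theta\subset\mathbb R^p$, with nonsingular information. After an affine change of parameter, $\theta_0=0$ and the score satisfies $Euu'=I_p$. Write $P:=F_0$. Expectations of functions of one observation are taken under $P$, and $\|\cdot\|_2$ is the norm of $L_2(P)$.

The observations are independent with distribution

$$
Q=(1-rn^{-1/2})F_{t/\sqrt n}+rn^{-1/2}G, \tag{2.1}
$$

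where $G$ is arbitrary. The *contrast risk* $R(T,r)$ of a sequence of estimators $T=(T_n)$ is defined by

$$
R^2(T,r):=\sup_{M,B<\infty}\ \limsup_{n\to\infty}\ \sup_{\|t\|\le M,\ G,\ \|a\|=1}E_Q\min\big[\{a'(n^{1/2}T_n-t)\}^2,\ B\big].
$$

The local asymptotic minimax theorem gives $R(T,r)\ge1$.

Let $H_r$ be the set of pairs $(t,\mu)$ with $t\in\mathbb R^p$, $0\le\mu\in L_2(P)$ and $E\mu\le r$. Each pair defines distributions of the form (2.1),

$$
dQ_n^{t,\mu}:=(1-n^{-1/2}E\mu)\,dF_{t/\sqrt n}+n^{-1/2}\mu\,dP. \tag{2.2}
$$

### 2.1. *A bound for all estimators.*

**THEOREM 2.1.** *There is an absolute constant $c>0$ such that, for every family as above, every $p\ge2$, every $0<r\le p^{1/20}$ and every sequence of estimators,*

$$
R(T,r)\ge c\,r(\log p)^{1/2}.
$$

No condition is placed on the estimator, and none on the score beyond its existence.

**REMARK 2.1** (A single contrast). If $a$ is known in advance, no such factor appears. Since $|a't|\le\gamma_vE|t'u|$ for all $t$, the Hahn–Banach theorem provides $\psi$ with $|\psi|\le\gamma_v$ and $E\psi u=a$. The statistic $n^{-1/2}\sum\{\psi(X_i)-E\psi\}$ estimates $a't$ with asymptotic root mean squared error at most $\gamma_v(1+2r)$. For a normal mean, $\gamma_v=(\pi/2)^{1/2}$ in every dimension. The logarithm is the cost of serving all contrasts with one vector.

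**REMARK 2.2** (The error is bias). Suppose $R(T,r)<\infty$, and that under each sequence (2.2) the limit law of $n^{1/2}T_n$ exists and has mean within distance $b$ of $t$. The proof shows that

$$
b+Cp^{-1/25}R(T,r)\ge cr(\log p)^{1/2}.
$$

For fixed $r$, the bias can therefore be brought below this order only by making the risk grow like a power of $p$.

### 2.2. *Attaining the bound.*

A function $z$ with values in $\mathbb R^p$ is a *$K$-sub-Gaussian influence function* if $Ez=0$, $Ezu'=I_p$ and $E\exp\{(a'z)^2/K^2\}\le2$ for every unit vector $a$. Let $\sigma_z^2$ be the largest eigenvalue of $Ezz'$.

**THEOREM 2.2.** *If the family has a $K$-sub-Gaussian influence function $z$, then there is a sequence of estimators such that, for all $r\ge0$,*

$$
R(T,r)\le\sigma_z+23Kr\{\log(12K^2p)\}^{1/2}+Cp^{-1/2}.
$$

For bounded $K$ and $r\le p^{1/20}$, the minimax contrast risk is thus of exact order $1+r(\log p)^{1/2}$. If the score itself is sub-Gaussian, then $\sigma_z=1$ and the same estimator has efficiency $1-O(p^{-1/2})$ at the model. As is usual in local minimax theory, the construction uses the base point $\theta_0$. The estimators of Section 3 do not.

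### 2.3. *Estimators with normal limits.*

The next result replaces the local linearity assumed by He and Simpson (1993, Theorem 2.2) with an assumption on limit laws.

**THEOREM 2.3.** *Fix $r>0$. Suppose that for each $(t,\mu)\in H_r$, $n^{1/2}T_n$ converges under (2.2) to a normal law, possibly degenerate, whose mean is $t$ when $\mu=0$. Then the limiting covariance does not depend on $(t,\mu)$, and the limiting mean is $t+E\psi\mu$ for a square integrable $\psi$ with $E\psi=0$ and $E\psi u'=I_p$. Consequently the supremum over $H_r$ of the norm of the asymptotic bias is at least $r\gamma_\ell$.*

An estimator that is asymptotically unbiased at the model and beats $\gamma_\ell$ must therefore fail to have a normal limit somewhere in the neighborhood.

## 3. The normal mean in finite samples.

The clean observations are now $N(\theta,I_p)$, with $\theta\in\mathbb R^p$ unknown. We consider two models.

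In the *independent model* of Huber (1964), $X_1,\dots,X_n$ are drawn from $(1-\varepsilon)N(\theta,I_p)+\varepsilon G$. Let $S_\alpha(n,p,\varepsilon)$ be the infimum of those $s$ for which some estimator satisfies

$$
\Pr\{|a'(T-\theta)|>s\}\le\alpha \tag{3.1}
$$

for all $\theta$, all $G$ and all unit vectors $a$.

In the *$m$-outlier model*, the $X_i$ with $i$ in an unknown set $I$ of size at least $n-m$ are independent $N(\theta,I_p)$, and the others are arbitrary fixed points. Let $S^*_\alpha(n,p,m)$ be the corresponding infimum, and set $\varepsilon:=m/n$. In both models $\bar X_I$ is the mean of the clean observations, and

$$
\lambda:=\frac{p}{n\varepsilon^2}.
$$

### 3.1. *The minimax length of intervals.*

**THEOREM 3.1.** *There are absolute constants $\alpha_0,c_0>0$ with the following property. Let $0<\alpha\le\alpha_0$, $n\ge n_0(\alpha)$, $p\le c_0n$ and $1\le m\le c_0n$, and put*

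$$
\Delta:=\varepsilon\{\log(e+\lambda)\}^{1/2}+(\varepsilon p/n)^{1/2}.
$$

*Then, with constants depending only on $\alpha$,*

$$
S^*_\alpha(n,p,m)\asymp n^{-1/2}+\Delta.
$$

*Moreover, an estimator that does not depend on $\alpha$ satisfies $\|T-\bar X_I\|=O_P(\Delta)$ as $n\to\infty$, uniformly over the model and over these $p$ and $m$.*

**COROLLARY 3.1.** *Let $n\to\infty$ with $\alpha$, $p$ and $m$ as in Theorem 3.1, and put*

$$
m^*:=\min\{(n/\log2p)^{1/2},\ n/p\}.
$$

(i) *$S^*_\alpha=O(n^{-1/2})$ if and only if $m=O(m^*)$.*

(ii) *If $m=o(m^*)$, the estimator of Theorem 3.1 satisfies $n^{1/2}a'(T-\theta)\Rightarrow N(0,1)$, uniformly over unit vectors $a$ and over the $m$-outlier model.*

(iii) *In the independent model with $\varepsilon\le1/2$ and $p=O((n\log n)^{1/2})$, $S_\alpha=O(n^{-1/2})$ if and only if $n\varepsilon^2\log2p=O(1)$.*

**EXAMPLE.** Let $p=n^{2/3}$. A single prespecified contrast tolerates about $n^{1/2}$ outliers, and a locally linear estimate about $n^{1/6}$. The best vector estimate tolerates about $n^{1/3}$. With any smaller order of outliers it gives the classical intervals, with their classical length and asymptotic level.

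### 3.2. *The leading constant.*

The logarithmic term is already present in the independent model. Write $\bar\Phi:=1-\Phi$.

**PROPOSITION 3.1.** *There are absolute constants $\alpha_1,\tau_0>0$ such that, if $p\le n$, $\varepsilon\le1/2$, $\alpha\le\alpha_1$, $\tau\le\tau_0$ and $\tau\lambda\ge2$, then*

$$
S_\alpha(n,p,\varepsilon)\ge\frac{\varepsilon\,\bar\Phi^{-1}(1/(\tau\lambda))}{1+C\alpha^{1/2}+C\tau^{1/4}}.
$$

**THEOREM 3.2.** *Let $n\to\infty$ with $\lambda\to\infty$, $n\varepsilon^2\log\lambda\to\infty$ and $p=O(n\varepsilon)$. For each $0<\alpha\le\alpha_1$,*

$$
1-C\alpha^{1/2}\le\liminf\frac{S_\alpha(n,p,\varepsilon)}{\varepsilon(2\log\lambda)^{1/2}}\le\limsup\frac{S_\alpha(n,p,\varepsilon)}{\varepsilon(2\log\lambda)^{1/2}}\le1.
$$

The hypotheses hold if $\varepsilon=r/\sqrt n$ with $r$ fixed, $p\to\infty$ and $p=O(\sqrt n)$. At high confidence levels, the factor $\gamma_\ell\sim p^{1/2}$ is then replaced by $(2\log p)^{1/2}$.

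## 4. Regression and discrete families.

Consider the linear model $Y=X'\theta+U$, with $X\sim N(0,I_p)$ and $U\sim N(0,1)$ independent. He and Simpson (1993) computed $\gamma_v=\pi/2$ and $\gamma_\ell\ge(\pi p/2)^{1/2}$. The score $UX$ is not sub-Gaussian, but $z=(\pi/2)^{1/2}\operatorname{sgn}(U)X$ is a sub-Gaussian influence function with an absolute $K$. For $r\le p^{1/20}$, the minimax contrast risk is therefore of order $1+r(\log p)^{1/2}$. By Theorem 2.3, any estimator that is asymptotically unbiased at the model and has normal limits throughout $H_r$ has maximal bias at least $r(\pi p/2)^{1/2}$.

The minimax risk has the same order for $p$ independent Bernoulli coordinates with success probabilities in $[d,1-d]$, with constants depending on $d$. There the standardized score has independent bounded coordinates, so one may take $z=u$.

## 5. Further remarks.

In families such as those of Sections 3 and 4, three requirements lead to three orders of bias per unit of contamination. One prespecified contrast costs a constant. All contrasts from one vector cost $(\log p)^{1/2}$. Exactly normal limits throughout the neighborhood cost at least $p^{1/2}$. The last statement concerns fixed $p$ and fixed $r>0$, so it does not conflict with Corollary 3.1(ii).

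Some questions remain open. Our proof that the term $(\varepsilon p/n)^{1/2}$ is necessary uses the $m$-outlier model. In the independent model with $p$ much larger than $n\varepsilon$, we have not shown that this term is necessary. The estimators of Section 3 use a bound on the amount of contamination, and we make no claim that any of our estimators can be computed efficiently.

## 6. Proofs.

For $(t,\mu)\in H_r$ put $h:=t'u+\mu-E\mu$. Let $L_2^0$ be the subspace of $L_2(P)$ of functions with mean zero.

**LEMMA 6.1.** *Suppose $n^{1/2}T_n$ is tight under $P^n$. There are a subsequence, a random vector $T$ and an isonormal Gaussian process $W$ on $L_2^0$, defined under a common law $\mathbb P_0$, with the following property. For each $(t,\mu)\in H_r$, the limit law of $n^{1/2}T_n$ under (2.2), along the subsequence, is the law of $T$ under*

$$
d\mathbb P_h:=\exp\{W(h)-\|h\|_2^2/2\}\,d\mathbb P_0.
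$$

**PROOF.** We first check that (2.2) is differentiable in quadratic mean with score $h$. Let $s_n^2$ be the $P$-density of the absolutely continuous part of the first term of (2.2). The singular part has mass $o(1/n)$, and $n^{1/2}(s_n-1)\to(t'u-E\mu)/2$ in $L_2(P)$. Put

$$
d_n:=n^{1/2}\{(s_n^2+n^{-1/2}\mu)^{1/2}-s_n\}.
$$

Then $d_n\to\mu/2$ in probability, and $0\le d_n\le\mu$ where $s_n\ge1/2$. Elsewhere $d_n^2\le n^{1/2}\mu$. Since $P(s_n<1/2)=O(1/n)$, the Cauchy–Schwarz inequality gives $Ed_n^21\{s_n<1/2\}\to0$. Hence $d_n\to\mu/2$ in $L_2(P)$, as required.

The log likelihood ratio is therefore $n^{-1/2}\sum h(X_i)-\|h\|_2^2/2+o_P(1)$ [van der Vaart (1998), Lemma 25.14]. Choose a subsequence along which $n^{1/2}T_n$ converges jointly with $n^{-1/2}\sum e_k(X_i)$, $k\ge1$, where $(e_k)$ is an orthonormal basis of $L_2^0$. Joint convergence extends to each $h$ by approximation, and Le Cam's third lemma applies. □

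**PROOF OF THEOREM 2.1.** We may assume $R:=R(T,r)<\infty$, which implies tightness. By Lemma 6.1 and monotone convergence,

$$
\mathbb E_h\{a'(T-t)\}^2\le R^2\qquad\text{for }(t,\mu)\in H_r,\ \|a\|=1. \tag{6.1}
$$

Let $b:=\sup_{H_r}\|\mathbb E_hT-t\|$, so that $b\le R$. Let $\kappa:=p^{1/2}/E\|u\|\ge1$. We prove the inequality of Remark 2.2, which implies the theorem.

*Two points.* Averaging over directions gives a unit vector $a$ with $E|a'u|\le1/\kappa$. Put $d:=E|a'u|/2$. The pairs $(-ra/d,\ r(a'u)_+/d)$ and $(0,\ r(a'u)_-/d)$ belong to $H_r$ and have the same $h$. Hence $b\ge r/(2d)\ge r\kappa$. This suffices if $p$ is bounded or if $\kappa>p^{1/20}$. Assume from now on that $p$ is large and $\kappa\le p^{1/20}$.

*A random contamination.* Let $v$ be uniform on the sphere of radius $p^{1/2}$, with first coordinate $v_1$. Put $L:=(\log p)^{1/2}/20$ and

$$
f(y):=D\min\{(y-L)_+,1\},
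$$

where $D\ge1$ is chosen so that $Ef(v_1)=1$. The density of $v_1$ is at least $ce^{-y^2}$ for $y^2\le p/4$, so $D\le Ce^{(L+2)^2}\le Cp^{1/200}$. The number $\ell:=Ev_1f(v_1)$ lies in $[L,D]$. The function $f_0(y):=f(y)-1-\ell y$ is $D$-Lipschitz, and for every unit vector $e$,

$$
E_vf_0(v'e)=0,\qquad E_v\,vf_0(v'e)=0. \tag{6.2}
$$

Let $\hat u:=u/\|u\|$ and $w:=\|u\|/E\|u\|$, so that $Ew=1$, $\|w\|_2=\kappa$ and $w\hat u=\kappa p^{-1/2}u$. Define

$$
\mu_v:=\frac r2\,wf(v'\hat u),\qquad t_v:=-\frac r2\,\ell\kappa p^{-1/2}v.
$$

The parameter shift cancels the linear part of $f$. Thus $h_v:=t_v'u+\mu_v-E\mu_v$ equals $h_*+k_v$, where

$$
h_*:=\frac r2(w-1),\qquad k_v:=\frac r2\big\{wf_0(v'\hat u)-Ewf_0(v'\hat u)\big\}.
$$

The function $h_*$ arises from the pair $(0,rw/2)\in H_r$. Put $A:=\max(1,r)\kappa D\le Cp^{0.105}$. Then $\|k_v\|_2\le r\kappa D\le A$. For $k\in L_2^0$, the Cauchy–Schwarz inequality and $Euu'=I_p$ give

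$$
|\langle k_v-k_{\tilde v},k\rangle|\le\frac r2D\kappa p^{-1/2}E|k\,u'(v-\tilde v)|\le Ap^{-1/2}\|k\|_2\|v-\tilde v\|. \tag{6.3}
$$

*The direction is hidden.* Let $\Lambda_v:=d\mathbb P_{h_v}/d\mathbb P_{h_*}$, and let $\tilde v$ be an independent copy of $v$. Then $\mathbb E_{h_*}\Lambda_v\Lambda_{\tilde v}=e^{\Gamma}$, where $\Gamma:=\langle k_v,k_{\tilde v}\rangle$.

Given $\tilde v$, the variable $\Gamma$ has mean zero by (6.2), and it is Lipschitz in $v$ with constant $\sigma:=A^2p^{-1/2}\le1$ by (6.3). Concentration on the sphere [Ledoux (2001)] gives $\Pr(|\Gamma|>x)\le2\exp(-cx^2/\sigma^2)$. Hence $E(e^\Gamma-1-\Gamma)^2\le C\sigma^4$. By (6.2), $E\,v'\tilde v(1+\Gamma)=0$, and also $E(v'\tilde v)^2=p$. Therefore

$$
\mathbb E_{h_*}\|E_v\,v\Lambda_v\|^2=E\,v'\tilde v\,(e^\Gamma-1-\Gamma)\le Cp^{1/2}\sigma^2\le Cp^{-2/25}.
$$

By (6.1), $\mathbb E_{h_*}\|T\|^2\le pR^2$. It follows that

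$$
\big|E_v\mathbb E_{h_v}\,p^{-1/2}v'T\big|\le Cp^{-1/25}R. \tag{6.4}
$$

*Conclusion.* Call $v$ good if $E\mu_v\le r$. For good $v$ we have $(t_v,\mu_v)\in H_r$, so

$$
\mathbb E_{h_v}p^{-1/2}v'T\le-r\ell\kappa/2+b.
$$

The map $v\mapsto E\mu_v$ has mean $r/2$ and Lipschitz constant at most $(r/2)Ap^{-1/2}$. Hence the remaining $v$ have probability at most $2\exp(-cp/A^2)$. For such $v$, (6.1) at $h_*$ and the Cauchy–Schwarz inequality give $|\mathbb E_{h_v}p^{-1/2}v'T|\le Re^{A^2/2}$. Because $A^2\le Cp^{0.21}$, their total contribution to the average is at most $Cp^{-1/25}R$. Comparison with (6.4) yields

$$
rL/4\le b+Cp^{-1/25}R. \qquad\square
$$

**PROOF OF THEOREM 2.2.** Note that $1\le\|a'z\|_2\le K$ for unit $a$. Put $L^2:=2K^2\log(12K^2p)$. Let $\psi_a$ be obtained by clipping $a'z$ to $[-L,L]$ and subtracting the mean. Then $|\psi_a|\le2L$ and

$$
\|\psi_a-a'z\|_2^2\le E(|a'z|-L)_+^2\le2K^2e^{-L^2/K^2}\le\eta^2,\qquad\eta:=1/(8Kp).
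$$

By Bessel's inequality, $\tilde a:=E\psi_au$ satisfies $\|\tilde a-a\|\le\eta$. Let $\mathcal A$ be a $1/2$-net of the unit sphere with at most $5^p$ points. Then $\max_{\mathcal A}|\tilde a'y|\ge\|y\|/4$ for all $y$.

Set $m_a:=n^{-1/2}\sum\psi_a(X_i)$, and let $n^{1/2}T_n$ minimize $\max_{\mathcal A}|m_a-\tilde a'y|$ over $y$. For any unit vector $e$, the triangle inequality gives

$$
|e'(n^{1/2}T_n-t)|\le\inf_y\Big\{|e'(y-t)|+8\max_{\mathcal A}|m_a-\tilde a'y|\Big\}. \tag{6.5}
$$

The right side is continuous in $(e,t,(m_a))$.

Take any sequence of distributions (2.1) with bounded $t$, and any sequence of unit vectors $e$. The $\psi_a$ are bounded. Along a subsequence, therefore, $e$ and $t$ converge and

$$
(m_a)\Rightarrow(\tilde a't+\beta_a+W(\psi_a)),\qquad|\beta_a|\le2rL,
$$

with $W$ isonormal. In the limit of (6.5) choose $y=t+W(z)$. This gives the bound

$$
|e'W(z)|+16rL+8\max_{\mathcal A}|W(\psi_a-\tilde a'z)|.
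$$

Each variable in the maximum is centered normal with standard deviation at most $2K\eta$. The maximum therefore has $L_2$ norm at most $Cp^{1/2}K\eta\le Cp^{-1/2}$. Minkowski's inequality completes the proof. □

**PROOF OF THEOREM 2.3.** Apply Lemma 6.1. Fix $(t,\mu)\in H_r$ and a unit vector $a$, and write $Y:=a'T$. For complex $s$ put

$$
\Lambda_s:=\exp\{sW(h)-s^2\|h\|_2^2/2\},\qquad b(s):=\mathbb E_0Y\Lambda_s,\qquad V(s):=\mathbb E_0Y^2\Lambda_s-b(s)^2.
$$

The functions $b$ and $V$ are entire, because $Y$ is normal under $\mathbb P_0$. For $s\in[0,1]$ we have $(st,s\mu)\in H_r$, and so, for every real $\omega$,

$$
\mathbb E_0e^{i\omega Y}\Lambda_s=\exp\{i\omega b(s)-\omega^2V(s)/2\}.
$$

Both sides are entire in $s$, so the identity holds for all complex $s$. Since $\mathbb E_0|\Lambda_s|=\exp\{\|h\|_2^2(\operatorname{Im}s)^2/2\}$, we obtain

$$
-\omega\operatorname{Im}b(s)-\tfrac12\omega^2\operatorname{Re}V(s)\le\tfrac12\|h\|_2^2(\operatorname{Im}s)^2
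$$

for all real $\omega$ and complex $s$.

Letting $\omega\to\infty$ shows that $\operatorname{Re}V\ge0$ everywhere, so $V$ is constant by Liouville's theorem. Optimizing over $\omega$ gives $|\operatorname{Im}b(s)|\le V^{1/2}\|h\|_2|\operatorname{Im}s|$. An entire function whose imaginary part grows at most linearly is affine. As $b(0)=0$, it follows that $b(1)=b'(0)=\mathbb E_0YW(h)$.

By the Riesz theorem there is a vector $\psi$, with components in $L_2^0$, such that $\mathbb E_0TW(h)=E\psi h$ for all $h\in L_2^0$. The limiting mean is thus $(E\psi u')t+E\psi\mu$, and the case $\mu=0$ gives $E\psi u'=I_p$. The supremum of $\|E\psi\mu\|$ over $H_r$ is $r\operatorname{ess\,sup}\|\psi\|$. Finally, as in He and Simpson (1993),

$$
p=E\psi'u\le\operatorname{ess\,sup}\|\psi\|\cdot E\|u\|. \qquad\square
$$

The finite-sample lower bounds use the following observation. If $a$ is a uniform unit vector, the Paley–Zygmund inequality gives $\Pr(pa_1^2\ge1/4)\ge3/16$. Averaging (3.1) over $a$ therefore shows that, on clean data,

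$$
\Pr\{\|T-\theta\|>2sp^{1/2}\}\le6\alpha. \tag{6.6}
$$

**PROOF OF PROPOSITION 3.1.** Define $L\ge0$ by $\bar\Phi(L)=1/(\tau\lambda)$. Put

$$
\delta:=\frac{\varepsilon}{1-\varepsilon}\frac{\varphi(L)}{\bar\Phi(L)},\qquad q(y):=(1-\varepsilon)\varphi(y+\delta)+\varepsilon\frac{\varphi(y)1\{y>L\}}{\bar\Phi(L)}.
$$

Then $\varepsilon L\le\delta\le2\varepsilon(L+1)$. The density $q$ has mean zero and variance $1+\beta$, with $\beta\ge0$.

For a unit vector $v$, let $Q_v$ have density $q$ along $v$ and be independent standard normal in the orthogonal directions. It is an $\varepsilon$-contamination of $N(-\delta v,I_p)$. Let $Q_v^\circ:=N(0,I_p+\beta vv')$. Let $\Lambda_v$ and $\Lambda_v^\circ$ be the likelihood ratios of samples of size $n$ from these laws with respect to $N(0,I_p)$. Expectation under the standard normal sample is denoted by $E_0$.

*Hermite expansions.* In orthonormal Hermite polynomials,

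$$
q/\varphi=1+\sum_{j\ge2}a_jH_j.
$$

Let $b_j$ be the corresponding coefficients for $N(0,1+\beta)$. Then $b_1=0$ and $b_2=a_2=\beta/\sqrt2$.

We have $\varepsilon^2/\bar\Phi(L)=\tau p/n$, and hence $\delta^2\le C\tau p/n$. For small $\tau_0$ it follows that

$$
\sum a_j^2\le2(e^{\delta^2}-1)+2\varepsilon^2/\bar\Phi(L)\le C\tau p/n
$$

and $\sum_{j\ge2}b_j^2=(1-\beta^2)^{-1/2}-1\le\beta^2=2a_2^2$. Thus, with $\omega:=C\tau\le1/8$,

$$
n\sum a_j^2\le\omega p,\qquad n\sum_{j\ge2}b_j^2\le\omega p,\qquad n\beta^2\le\omega p. \tag{6.7}
$$

Let $v,\tilde v$ be independent uniform unit vectors, and put $\rho:=v'\tilde v$. The even moments of $p^{1/2}\rho$ are at most those of $N(0,1)$. Hence

$$
Ee^{\omega p\rho^2}\le1+C\omega,\qquad E\rho^{2k}e^{\omega p\rho^2}\le C_kp^{-k}. \tag{6.8}
$$

Define

$$
A_1:=\sum_{j\ge2}a_j^2\rho^j,\qquad A_2:=\sum_{j\ge2}a_jb_j\rho^j,\qquad A_3:=\sum_{j\ge2}b_j^2\rho^j.
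$$

The $E_0$-expectations of $\Lambda_v\Lambda_{\tilde v}$, $\Lambda_v\Lambda^\circ_{\tilde v}$ and $\Lambda^\circ_v\Lambda^\circ_{\tilde v}$ are $(1+A_i)^n$ for $i=1,2,3$, respectively. All three series begin with $A_0:=a_2^2\rho^2$. By (6.7), $n|A_i|\le\omega p\rho^2$ and $n|A_i-A_0|\le\omega p|\rho|^3$.

*Three estimates.* First, (6.8) gives

$$
E_0(E_v\Lambda_v-1)^2\le C\omega. \tag{6.9}
$$

Second, since $\rho(1+A_0)^n$ is odd in $\rho$,

$$
E_0\|E_v\,v\Lambda_v\|^2=E\rho\{(1+A_1)^n-(1+A_0)^n\}\le\omega p\,E\rho^4e^{\omega p\rho^2}\le C\omega/p. \tag{6.10}
$$

Third, in Frobenius norm,

$$
E_0\|E_v\,vv'(\Lambda_v-\Lambda^\circ_v)\|_F^2=E\rho^2\{(1+A_1)^n-2(1+A_2)^n+(1+A_3)^n\}.
$$

Expand each power about $A_0$. The terms of order zero cancel. The terms of order one add up to

$$
n(1+A_0)^{n-1}\sum_{j\ge3}(a_j-b_j)^2\rho^j,
$$

and the summand with $j=3$ integrates to zero against $\rho^2$. The remainders are at most $C(\omega p)^2\rho^6e^{\omega p\rho^2}$. By (6.8),

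$$
E_0\|E_v\,vv'(\Lambda_v-\Lambda^\circ_v)\|_F^2\le C(\omega p\cdot p^{-3}+\omega^2p^2\cdot p^{-4})\le C\omega/p^2. \tag{6.11}
$$

*The normal comparison model.* Suppose $v$ is uniform and the sample is drawn from $Q_v^\circ$. The posterior density of $v$ is proportional to $\exp(v'\Sigma v/2)$, where $\Sigma:=\beta(1+\beta)^{-1}\sum X_iX_i'$. Work in an eigenbasis of $\Sigma$, with eigenvalues $\sigma_j$, and let $\Omega:=\max\sigma_j-\min\sigma_j$.

Mixed second moments of the posterior vanish by symmetry. Integration by parts along rotations of the $(j,k)$ plane gives

$$
E(v_j^2-v_k^2\mid X)=(\sigma_j-\sigma_k)E(v_j^2v_k^2\mid X).
$$

Summing over $k$ gives $pE(v_j^2\mid X)-1\le\Omega E(v_j^2\mid X)$.

With probability at least $1-2e^{-p/2}$, the singular values of an $n\times p$ standard normal matrix lie within $2p^{1/2}$ of $n^{1/2}$ [Davidson and Szarek (2001)]. On that event, (6.7) gives

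$$
\Omega\le C\beta\{(np)^{1/2}+\beta n\}\le p/2
$$

for small $\tau_0$. Hence the operator norm satisfies

$$
E\,\|E(vv'\mid X)\|\le2/p+2e^{-p/2}\le4/p. \tag{6.12}
$$

*Conclusion.* Let $T$ satisfy (3.1), and put $\tilde T:=T1\{\|T\|\le2sp^{1/2}\}$. Draw $v$ uniformly, draw the sample from $Q_v$, and let $Y:=v'\tilde T$.

By (6.10), $|EY|\le Cs\omega^{1/2}$. By (6.11) and (6.12), $EY^2\le20s^2$ for small $\tau_0$. By (3.1), (6.6) and (6.9), the inequality $|Y+\delta|\le s$ fails with probability at most $\alpha':=7\alpha+C\omega^{1/2}$. We may assume $\alpha'\le1/2$. If $\delta>s$, then

$$
-Cs\omega^{1/2}\le EY\le-(\delta-s)/2+(20\alpha')^{1/2}s.
$$

In either case $\varepsilon L\le\delta\le s(1+C\alpha^{1/2}+C\tau^{1/4})$. □

The upper bounds in Theorems 3.1 and 3.2 share one construction, which we describe in the $m$-outlier model. Write $X_i=\theta+Z_i$ for $i\in I$.

Let $t_0$ minimize $\max_{a\in\mathcal A}|\operatorname{med}_i(a'X_i)-a't|$, where $\mathcal A$ is the net used above. Hoeffding's inequality and a union bound show that, if $c_0$ is small, then $\|t_0-\theta\|\le1$ with probability tending to one, and

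$$
\|t_0-\theta\|=O_P\{\varepsilon+(p/n)^{1/2}\}. \tag{6.13}
$$

Fix an integer $N\le p$ and a level $L>1$. Let $c_L$ be the projection of $\mathbb R^N$ onto the ball of radius $L$, and put $d_L(y):=y-c_L(y)$. The map $d_L$ is odd, is 1-Lipschitz and vanishes on the ball. For each $N\times p$ matrix $A$ with orthonormal rows, define

$$
m_A:=At_0+n^{-1}\sum_{i=1}^nc_L(A(X_i-t_0)).
$$

Separating the clean terms from the others gives

$$
\sup_A\|m_A-A\bar X_I\|\le\varepsilon L+\varepsilon\|t_0-\bar X_I\|+\Xi/n, \tag{6.14}
$$

where $\Xi:=\sup_A\|\sum_{i\in I}d_L(A(X_i-t_0))\|$.

**LEMMA 6.2.** *Let $\pi_L:=\Pr(\|g\|>L-1)$, where $g\sim N(0,I_N)$.*

(a) *For fixed $N$ and $0<\gamma<1$,*

$$
\Xi=O_P\big\{n\pi_L\big(\varepsilon+(p/n)^{1/2}\big)+(np\,\pi_L^{1-\gamma})^{1/2}+p\big\}.
$$

(b) *If $N=1$ and $L\ge1+C_0\{\log(e/\varepsilon)+p/m\}^{1/2}$, with $C_0$ a large absolute constant, then*

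$$
\Xi=O_P\big[(mp)^{1/2}+m\{\log(e/\varepsilon)\}^{1/2}\big].
$$

**PROOF.** We work on the event $\|t_0-\theta\|\le1$.

(a) For $\|s\|\le1$, oddness and the Lipschitz property give $\|Ed_L(g-s)\|\le\pi_L\|s\|$. With (6.13), this accounts for the first term. It remains to bound the centered process

$$
Y(A,s,e):=\sum_{i\in I}e'\{d_L(AZ_i-s)-Ed_L(g-s)\},\qquad\|s\|\le1,\ \|e\|=1.
$$

Consider two index points at Euclidean distance $d$. Before centering, their summands differ by at most $d\,\Gamma1_B$. Here $\Gamma$ has sub-Gaussian norm bounded in terms of $N$, and $B$ is the event that $\|AZ_i\|>L-1$ for one of the two matrices, so $\Pr(B)\le2\pi_L$. By Hölder's inequality, the $k$th absolute moment of the difference is at most $\pi_L^{1-\gamma}(Cd)^kk!$, where now $C=C(N,\gamma)$.

Bernstein's inequality shows that the increment of $Y$ exceeds $Cd\{(n\pi_L^{1-\gamma}x)^{1/2}+x\}$ with probability at most $2e^{-x}$. The value at a single index point satisfies the same bound with $d=1$. The index set is bounded and is covered by $(C/\eta)^{Cp}$ balls of radius $\eta<1$. Chaining for mixed tails [Dirksen (2015), Theorem 3.5] gives

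$$
E\sup|Y|\le C\{(np\,\pi_L^{1-\gamma})^{1/2}+p\}.
$$

(b) We have $|d_L(y-s)|\le(|y|-L+1)_+$. Hence $\Xi$ is at most the maximum, over subsets $J\subset I$ and signs, of

$$
\Big\|\sum_{i\in J}\pm Z_i\Big\|-(L-1)|J|.
$$

There are at most $(2en/k)^k$ signed subsets of size $k$. By Gaussian concentration and a union bound, with probability at least $1-e^{-x}$ all of them, for all $k$, satisfy

$$
\Big\|\sum_{i\in J}\pm Z_i\Big\|\le(kp)^{1/2}+k\{2\log(2e^2n/k)\}^{1/2}+(2kx)^{1/2}.
$$

For $k\le m$ this is of the stated order. For $k>m$ the first two terms add up to at most $(L-2)k$, and $(2kx)^{1/2}-k\le x/2$. □

**PROOF OF THEOREM 3.1.** *Upper bound.* Take $N=1$ and

$$
L:=1+C_1\{\log(e+\lambda)+p/m\}^{1/2},
$$

with $C_1$ large. Then $\varepsilon L\le C\Delta$. Let $T$ minimize $\sup_A|At-m_A|$ over $t$. Then $\|T-\bar X_I\|$ is at most twice the left side of (6.14).

If $p\le m$, apply Lemma 6.2(a) with $\gamma=1/2$. Since $\pi_L\le(e+\lambda)^{-2}$, it gives $\Xi/n=O_P(\varepsilon)$. If $p>m$, then $\lambda\ge1/\varepsilon$, and Lemma 6.2(b) gives $\Xi/n=O_P(\Delta)$. Thus $\|T-\bar X_I\|=O_P(\Delta)$. The bound on $S^*_\alpha$ follows because $a'(\bar X_I-\theta)\sim N(0,1/|I|)$.

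*The first two terms of the lower bound.* The clean model gives $S_\alpha^*\ge cn^{-1/2}$. In the independent model with fraction $\alpha\varepsilon$, Markov's inequality shows that more than $m$ outliers occur with probability at most $\alpha$. Conditioning on the outliers gives

$$
S^*_\alpha(n,p,m)\ge S_{2\alpha}(n,p,\alpha\varepsilon).
$$

Two normal laws whose means are a distance $c\alpha\varepsilon$ apart have a common $\alpha\varepsilon$-contamination, so the right side is at least $c\alpha\varepsilon$. For large $\lambda$, Proposition 3.1 with $\tau=\tau_0$ bounds it below by $c\alpha\varepsilon(\log\lambda)^{1/2}$.

*The third term.* Let $T$ satisfy (3.1) in the $m$-outlier model. Draw $\theta\sim N(0,\sigma^2I_p)$, and let $X_i=\theta+Z_i$ with all $n$ of the $Z_i$ independent standard normal. Let $J$ be an independent uniform subset of size $m$. Put

$$
V:=\sum_{i\in J}(X_i-\bar X),\qquad a:=\frac{V+m\bar Z}{\|V+m\bar Z\|}=\frac{\sum_{i\in J}Z_i}{\|\sum_{i\in J}Z_i\|}.
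$$

Given $\theta$, $J$ and $(X_i)_{i\in J}$, the vector $a$ is fixed and the sample follows the $m$-outlier model. So (3.1) holds for this $a$. Given $\theta$ alone the sample is clean, so (6.6) also holds.

As $\sigma\to\infty$, the laws of $(\theta+\bar Z,\bar Z)$ and $(\theta,\bar Z)$ merge in total variation. Up to an arbitrarily small error in probability, we may therefore treat $\bar Z\sim N(0,I_p/n)$ as independent of $(X,J)$. With $U:=T-\bar X$,

$$
(V+m\bar Z)'(T-\theta)=m\|\bar Z\|^2+V'U+V'\bar Z+m\bar Z'U. \tag{6.15}
$$

Given $X$, the vector $V$ has mean zero and covariance at most $(m/n)\sum(X_i-\bar X)(X_i-\bar X)'$. This matrix has norm $O_P(m)$, since $p\le n$. By Chebyshev's inequality, with $C=C(\alpha)$ and outside an event of probability $\alpha$, all of the following hold:

$$
|V'U|+|m\bar Z'U|\le Cm^{1/2}\|U\|,\qquad|V'\bar Z|\le Cm^{1/2}\|\bar Z\|,
$$

$$
p/(Cn)\le\|\bar Z\|^2\le Cp/n,\qquad\|V+m\bar Z\|\le C(mp)^{1/2}.
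$$

For small $\alpha_0$, these events and those of (3.1) and (6.6) occur together with positive probability. Then $\|U\|\le Cp^{1/2}(s+n^{-1/2})$, and (6.15) gives

$$
mp/n\le C(mp)^{1/2}(s+n^{-1/2}).
$$

Since $s\ge cn^{-1/2}$, we conclude that $s\ge c(\alpha)(mp)^{1/2}/n=c(\alpha)(\varepsilon p/n)^{1/2}$. □

**PROOF OF COROLLARY 3.1.** With $x:=m^2/n$ we have

$$
n\Delta^2\asymp x\log(e+p/x)+mp/n.
$$

The first term is bounded, or tends to zero, exactly when $x\log2p$ is bounded, or tends to zero. This proves (i) and (ii).

In (iii), necessity follows from the two-point bound and Proposition 3.1. For sufficiency take $m=\max(1,\lceil2n\varepsilon/\alpha\rceil)$, which bounds the number of outliers with probability at least $1-\alpha/2$. The hypothesis on $p$ makes $m^*\asymp(n/\log2p)^{1/2}$, so (i) applies at level $\alpha/2$. □

**PROOF OF THEOREM 3.2.** The hypotheses imply that $\varepsilon\to0$, $p=o(n)$, $p\to\infty$ and $n\varepsilon\to\infty$. The lower bound follows from Proposition 3.1 by letting first $n\to\infty$ and then $\tau\to0$.

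For the upper bound fix $\eta>0$ and $N$. With probability tending to one there are at most $m:=\lceil(1+\eta)n\varepsilon\rceil$ outliers, and we condition on them. Take

$$
L:=1+(1+\eta)(2\log\lambda)^{1/2},\qquad\gamma:=\eta/(1+\eta).
$$

Eventually $\pi_L^{1-\gamma}\le1/\lambda$, so Lemma 6.2(a) gives $\Xi/n=O_P(\varepsilon)$. Put $\varrho:=(1+2\eta)\varepsilon L$. By (6.14), with $m/n$ in place of $\varepsilon$, the compact set

$$
\mathcal K:=\Big\{t:\sup_A\|At-m_A\|\le\varrho\Big\}
$$

contains $\bar X_I$ with probability tending to one. Let $T$ be the center of the smallest ball containing $\mathcal K$, and let $\varrho_0$ be its radius. If $\mathcal K$ is empty, take $T=t_0$.

The center $T$ is the mean of a distribution on the points of $\mathcal K$ at distance $\varrho_0$ from $T$. Draw $y_0,\dots,y_N$ independently from this distribution, with average $\bar y$. Then

$$
E\,\frac1{N+1}\sum_j\|y_j-\bar y\|^2=\frac{N}{N+1}\,\varrho_0^2.
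$$

On the other hand, choose $A$ whose row space contains all the differences $y_j-y_0$. Then

$$
\sum_j\|y_j-\bar y\|^2=\sum_j\|Ay_j-A\bar y\|^2\le\sum_j\|Ay_j-m_A\|^2\le(N+1)\varrho^2.
$$

Hence $\|T-\bar X_I\|\le\varrho_0\le(1+1/N)^{1/2}\varrho$ with probability tending to one. Also $a'(\bar X_I-\theta)=O_P(n^{-1/2})=o_P(\varrho)$. Letting $\eta\to0$ and $N\to\infty$ completes the proof. □
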